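# Probabilistic Bounds on Variational Norms by Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*— The lower bound of Kůrková and Sanguineti on variational norms of randomly chosen binary classifiers is given a short, self-contained proof. Jensen's inequality is applied to the output weights of a network, and then mean values are taken. Neither a separation theorem nor a tail inequality is invoked. Keeping the weights in the estimate also saves a factor of two, which the earlier argument loses once its two-sided Chernoff–Hoeffding bound is stated correctly. The theorem is proven exactly as published for all domains with at least four points. On smaller domains, the published statement is shown to be false, and it is proven with the factor of two restored.**

***Index Terms*— Binary classification, dictionaries of computational units, Jensen's inequality, output weights, variational norms.**

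## I. Introduction

ANY classification of a finite set of data can be performed by a sufficiently large shallow network with suitable units [1]. The cost of such a representation can be measured by the $l_1$-norm of its output weights. The smallest possible cost is the variation of the classifier with respect to the dictionary of units, a norm that goes back to Barron [2] and Kůrková [3].

Kůrková and Sanguineti studied variations of random classifiers for the uniform distribution in [4] and for arbitrary product distributions in [5]. They later treated dependent labels [6] and deep networks [7]. The main theorem of [5] concerns a domain of $m$ points and a dictionary $G$ of $k$ binary-valued units. It asserts that for every $\lambda>0$

$$\Pr\left(\|f\|_G\ge \frac{m}{\mu_G(p)+m\lambda}\right)>1-ke^{-\frac{m\lambda^2}{2}} \tag{1}$$

where $\mu_G(p)$ is the largest absolute value of the mean inner product of $f$ with a unit [5, Th. 5.3].

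The proof in [5] combines a geometric estimate derived from the Hahn–Banach theorem [8], a sign-flipping argument, the Chernoff–Hoeffding bound [9], and a union bound. The sign flips can be omitted, and the geometric estimate can be replaced with Hölder's inequality, as in the discriminator lemma [10]. What remains is the simplest earlier argument known to us, and its probabilistic work is all done by the cited tail bound.

Moreover, that argument does not give (1). The two-sided tail bound is quoted in [5, Th. 4.1] without its factor of two, and in this form it fails: for a single fair sign, it claims that $1\le e^{-1/2}$. With the correct tail bound, the argument yields $2k$ in place of $k$. We know of no earlier valid proof of the published constant.

In this paper, we average over the units of the network instead of selecting its most correlated unit. One application of Jensen's inequality bounds the indicator of the exceptional event by a sum of exponentials. Taking mean values proves the estimate with $2k$ from first principles. The weights are still present in the sum, and evaluating the network at a single point shows that each normalized weight is below $1/2$, unless the classifier is itself a unit or the negative of one. Treating those classifiers directly, we obtain (1) for every $m\ge4$. This restriction is necessary, since (1) has counterexamples for $m=1,2,3$.

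Two ingredients are classical. The exponential moment estimate is the two-valued case of Hoeffding's lemma [9], whose two-line proof we include. Combining Jensen's inequality with a sum of exponentials is a standard device for maximal inequalities (see [11] and [12, Ch. 2]). Our contribution is to retain and bound the output weights, and to determine the domain sizes for which (1) holds.

Section II fixes the notation. Section III contains the convexity argument. In Section IV, we derive (1) and give the counterexamples. Section V summarizes the results, and Section VI compares the proofs.

## II. Preliminaries

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$. We write

$$\mathcal B(X):=\{f\mid f:X\to\{-1,1\}\}$$

for the *set of binary classifiers* on $X$, and $\langle f,g\rangle:=\sum_{i=1}^m f(x_i)g(x_i)$. In particular, $\langle f,f\rangle=m$ for $f\in\mathcal B(X)$.

A *dictionary* is a nonempty set $G=\{g_1,\dots,g_k\}\subset\mathcal B(X)$. Its symmetrization $H:=G\cup-G$ satisfies $2\le\operatorname{card}H\le2k$. The *$G$-variation* of $f$ is

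$$\|f\|_G:=\inf\{c>0\mid f/c\in\operatorname{conv}H\}$$

where $\inf\emptyset=\infty$. No closure is needed, because $H$ is finite.

Given $p=(p_1,\dots,p_m)\in[0,1]^m$, let $\rho_p$ be the distribution on $\mathcal B(X)$ under which the values $f(x_i)$ are independent and $\Pr(f(x_i)=1)=p_i$. All probabilities and mean values below refer to $\rho_p$. We set

$$\mu_G(p):=\max_{g\in G}|E\langle f,g\rangle|=\max_{h\in H}E\langle f,h\rangle .$$

For $\lambda>0$, we use the abbreviations

$$r:=\frac{\mu_G(p)}{m}+\lambda,\qquad \varepsilon:=e^{-\frac{m\lambda^2}{2}},\qquad A:=\{f\in\mathcal B(X)\mid \|f\|_G<1/r\}.$$

With this notation, (1) says that $\Pr(A)<k\varepsilon$.

Since $\operatorname{conv}H$ contains $0$, every $f\in A$ satisfies $rf\in\operatorname{conv}H$. Functions in $\operatorname{conv}H$ take values in $[-1,1]$, so every classifier has variation at least $1$. Hence, $A$ is empty when $r\ge1$, and only the case $r<1$ needs a proof.

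## III. Probabilistic Bounds by Convexity

In this section, we estimate the probability of $A$ on domains of any size.

*Theorem 3.1:* Let $G\subset\mathcal B(X)$ be a dictionary of size $k$, $p\in[0,1]^m$, and $\lambda>0$ be such that $r<1$. Then,

1) $\Pr(A)<2k\varepsilon$;
2) $\Pr(A\setminus H)\le(1-r)k\varepsilon$.

*Proof:* For $h\in H$, let $T_h(f):=e^{\lambda(\langle f,h\rangle-rm)}$. If a random variable $Y$ has values in $\{-1,1\}$, then $u(t):=Ee^{tY}$ satisfies $u''=u$, and so $(\ln u)''=1-(u'/u)^2\le1$. Integrating twice from $0$ gives $u(\lambda)\le e^{\lambda EY+\lambda^2/2}$. Multiplying over the independent variables $Y=f(x_i)h(x_i)$, we get

$$ET_h\le e^{\lambda\mu_G(p)+\frac{m\lambda^2}{2}-\lambda rm}=\varepsilon. \tag{2}$$

For $f\in A$, write $rf=\sum_{h\in H}a_hh$ with $a_h\ge0$ and $\sum_h a_h=1$. Then $\sum_h a_h\langle f,h\rangle=rm$, so by convexity of the exponential

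$$1\le\sum_{h\in H}a_hT_h(f). \tag{3}$$

Thus, the indicator of $A$ is everywhere smaller than $\sum_hT_h$. Taking mean values proves 1).

If $f\in A\setminus H$, then each $h\in H$ disagrees with $f$ at some point $x$. At this point,

$$r=\sum_{h'\in H}a_{h'}h'(x)f(x)\le(1-a_h)-a_h$$

and so $a_h\le(1-r)/2$. By (3), the indicator of $A\setminus H$ is at most $\frac{1-r}{2}\sum_hT_h$. Taking mean values proves 2). □

The weights $a_h$ depend on $f$, but they are replaced with constants before mean values are taken. Part 1) is already the estimate that the argument of [5] yields with the correct tail bound. Part 2) uses only the fraction $1-r$ of the probability $k\varepsilon$ allowed by (1), which leaves the fraction $r$ for the classifiers in $H$.

## IV. Sizes of Domains and Dictionaries

In this section, we prove (1) and show that it requires four points. We first estimate the probability that a random classifier coincides, up to sign, with a given unit.

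*Proposition 4.1:* Let $m\ge4$, $p\in[0,1]^m$, and $g\in G$. Then,

$$\Pr(f=\pm g)\le e^{-\frac{m-\mu_G(p)}{2}}.$$

*Proof:* Choose the sign of $g$ so that $E\langle f,g\rangle\ge0$, and let $q$ be the average of the numbers $\Pr(f(x_i)\ne g(x_i))$. As $E\langle f,g\rangle=m(1-2q)$, we have $q\le1/2$ and $mq\ge(m-\mu_G(p))/2$. By independence and the arithmetic–geometric mean inequality, $\Pr(f=\pm g)\le(1-q)^m+q^m$. So it suffices to show that

$$\varphi(q):=e^{mq}\big((1-q)^m+q^m\big)\le1\quad\text{on }[0,1/2].$$

We have

$$\varphi'(q)=mq\,e^{mq}\big[q^{m-2}(1+q)-(1-q)^{m-1}\big].$$

The bracket is increasing, so $\varphi'$ can change sign only from negative to positive. Thus, $\varphi$ attains its maximum at an endpoint. Finally, $\varphi(0)=1$ and $\varphi(1/2)=2(e/4)^{m/2}\le e^2/8<1$. □

Adding this estimate to Theorem 3.1 gives the main theorem of [5], with its constant and its strict inequality.

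*Theorem 4.2:* Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ with $m\ge4$, $G=\{g_1,\dots,g_k\}\subset\mathcal B(X)$, $p\in[0,1]^m$, and $\lambda>0$. Then, a classifier $f$ drawn from $\rho_p$ satisfies

$$\Pr\left(\|f\|_G\ge \frac{m}{\mu_G(p)+m\lambda}\right)>1-ke^{-\frac{m\lambda^2}{2}}.$$

*Proof:* We may assume that $r<1$, and hence $\lambda<1$. Then $m-\mu_G(p)=m\lambda+m(1-r)>m\lambda^2+m(1-r)$, so Proposition 4.1 gives

$$\Pr(H)<k\varepsilon\,e^{-\frac{m(1-r)}{2}}. \tag{4}$$

If $mr\ge2$, then $e^{m(1-r)/2}\ge1+(1-r)/r=1/r$. By Theorem 3.1 2) and (4),

$$\Pr(A)<(1-r)k\varepsilon+rk\varepsilon=k\varepsilon.$$

If $mr<2$, then $m\lambda^2\le mr^2<4/m\le1$, and so $\varepsilon>1/2$. For $k\ge2$, this gives $\Pr(A)\le1<k\varepsilon$. For $k=1$, the only classifiers of finite variation are $\pm g_1$, so $A\subseteq H$ and (4) applies. □

Every representation $f=\sum_{i=1}^k w_ig_i$ of a classifier satisfies $f/\|w\|_1\in\operatorname{conv}H$, and thus $\|w\|_1\ge\|f\|_G$. For the uniform distribution, $\mu_G(p)=0$. Hence, [5, Corollaries 5.4 and 5.6] also hold for $m\ge4$.

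*Corollary 4.3:* Under the assumptions of Theorem 4.2, with probability greater than $1-ke^{-m\lambda^2/2}$, every representation $f=\sum_{i=1}^kw_ig_i$ satisfies

$$\|w\|_1\ge\|f\|_G\ge\frac{m}{\mu_G(p)+m\lambda}.$$

For uniformly distributed $f$, the right-hand side equals $1/\lambda$.

The next proposition shows that no proof of (1) can cover the remaining domain sizes.

*Proposition 4.4:* For each $m\in\{1,2,3\}$, there exist $G$, $p$, and $\lambda$ for which (1) is false.

*Proof:* Let $G$ contain one function from each pair $\{f,-f\}\subset\mathcal B(X)$, so that $k=2^{m-1}$ and every classifier has variation $1$. Take all $p_i=1/2$ and $\lambda=0.99$. The left-hand side of (1) is $\Pr(1\ge1/\lambda)=0$. For $m=1,2,3$, the number $ke^{-m\lambda^2/2}$ is smaller than $0.62$, $0.76$, and $0.93$, respectively. Thus, the right-hand side is positive. □

## V. Conclusion

We derived lower bounds on variations of random classifiers from the single pointwise inequality (3). Bounding its weights by $1$ gives the estimate with $2k$ on every finite domain. Bounding them by $(1-r)/2$, and treating the units themselves separately, gives the published estimate with $k$. The latter holds for all dictionaries $G\subset\mathcal B(X)$, all product distributions, and all $\lambda>0$ if and only if the domain has at least four points.

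## VI. Discussion

The part of this paper that corresponds to the earlier argument is Theorem 3.1 1), whose complete proof consists of (2) and (3). Written out in full, the earlier argument needs the same moment estimate (2). It then converts that estimate into bounds on two tails, takes a union over the dictionary, and passes from the largest correlation to the variation by duality. Inequality (3) replaces these three steps, and no tail probability of an individual correlation is estimated.

The rest of the proof of Theorem 4.2 serves only to improve $2k$ to $k$. An argument through individual correlations would need tail estimates sharper than Hoeffding's for this purpose, and such refinements are considerably more delicate (see [13], [14]). The factor of two cannot simply be dropped from the tail bound, even on large domains. For odd $m$, uniform $f$, and $\lambda<1/m$, the event $|\langle f,g\rangle|>m\lambda$ has probability $1$. In our proof, the saving comes from the network: a unit that misclassifies even one point must carry less than half of the total output weight.

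Independence enters Theorem 3.1 only through (2). Both of its estimates therefore remain valid for any distribution of classifiers that satisfies (2), including distributions with dependent labels.
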